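\documentclass[12pt]{article}
\usepackage{amstext,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\qed{\hspace*{\fill} $\Box$\par\medskip}
\newcommand{\tuple}[1]{{\langle{#1}\rangle}}

\begin{document}

\title{Compression Complexity with Several Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fenner and Fortnow showed that a lossless compression algorithm of size about $m$ can come within $n-m+O(1)$ bits of the Kolmogorov complexity of every string of length $n\ge m$, and that this redundancy is optimal up to $O(\log n)$. We extend both bounds to algorithms that output $L$ candidate programs, at least one of which must decompress to the input. There are no time bounds, and the other candidates need not halt.

Up to an additive $O(\log n)$ in the redundancy and $O(1)$ in the size, the optimal redundancy for all $L$ and all $m<n$ is
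\[ \Theta\left(\frac{n-m}{\sqrt L+Lm/n}\right). \]
To the same precision it equals $n-m$ for $L\le 3$, it equals $\max\{(n-m)/2,\,2n/3-m\}$ for $L=4$, and it equals $(n-m)/\lceil L/3\rceil$ for every $L$ when $m\ge n/2$. For each $m$, one program attains the upper bounds for all $n$ and $L$.

For a single candidate and any given length, we also reduce the logarithmic gap between the two theorems of Fenner and Fortnow to a constant.
\end{abstract}

\section{Introduction}

No lossless method can compress a string $x$ below its Kolmogorov complexity $C(x)$, and no algorithm reaches that limit on every string (see Li and Vit\'anyi~\cite{LV}). A larger algorithm can hold more information about the halting problem, so we expect it to come closer.

Fenner and Fortnow~\cite{FF} made this precise. They call a program $q$ a \emph{compression function} if $q(x)$ is always a program for $x$. They construct one of size $m+O(1)$ that finds a shortest program whenever $C(x)\le m$. They also find, for each $n\ge m$, a string of length $n$ and complexity at most $m+O(\log n)$ that no compression function of size $m-O(\log n)$ shortens. So the best \emph{redundancy}, the worst-case value of $|q(x)|-C(x)$ at length $n$, is $n-m\pm O(\log n)$. Each bit of the algorithm saves one bit of redundancy.

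What if the algorithm may hedge? Suppose it outputs $L$ candidates, and we charge it for the shortest one that really is a program for $x$. Bauwens, Makhlin, Vereshchagin and Zimand~\cite{BMVZ} studied such lists for a fixed algorithm. They showed that $n^2$ candidates suffice for constant redundancy, and that redundancy $c$ requires $\Omega(n^2/c^2)$ candidates on infinitely many inputs, with a constant that depends on the algorithm. Later work gave polynomial-time lists with constant redundancy~\cite{Teutsch,Zimand} and randomized lists of linear size with logarithmic redundancy~\cite{BZ}. Vereshchagin~\cite{Ver} takes the size of the algorithm into account for a different problem, where the input is a program for $x$.

These results describe two edges of one trade-off: a single candidate with any $m$, and many candidates with constant $m$. We determine the whole trade-off up to a constant factor and an additive $O(\log n)$, and in several ranges we remove the constant factor.

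The two resources reinforce each other. With a small algorithm, $L$ candidates divide the redundancy by about $\sqrt L$. With an algorithm of linear size they divide it by about $L$. For example, let $m=n/2$. One, two or three candidates all leave redundancy about $n/2$. Four candidates give $n/4$, seven give $n/6$, and $O(n/\log n)$ give $O(\log n)$. A fixed algorithm needs $\Omega(n^2/\log^2 n)$ candidates for the last task.

The lower bound of~\cite{FF} does not carry over to lists. Its proof waits for every output to decompress, and a wrong candidate may never halt. In fact no one string is hard for all small algorithms, even when $L=2$: with $O(\log n)$ bits we can point to the best position in the list of~\cite{BMVZ}, and output that entry together with ``Print $x$.'' We will find a separate bad string for each algorithm.

We then return to a single candidate, where the two theorems of~\cite{FF} leave a gap of $O(\log n)$, and close that gap to a constant.

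\subsection{Main Results}
\label{mainsec}

Throughout, $k$ is a large enough constant. Both $k$ and the constants in $O(\cdot)$ depend only on the universal machine. We write $\ell_{q,L}(x)$ for the length of the shortest correct candidate that $q$ lists for $x$ when it is allowed $L$ candidates. Section~\ref{prelimsec} has the formal definitions. Bounds involving $\log n$ assume $n\ge2$.

For positive integers $\mu$ and $c$, let
\[ \Lambda_n(\mu,c)=1+\sum_{i\ge1:\ ic<n-\mu}\left(2+\left\lceil\frac{ic}{\mu}\right\rceil\right), \]
and let $F_L(n,m)$ be the least value of $c+\mu-m$ over positive integers $c$ and $\mu\ge m$ with $\Lambda_n(\mu,c)\le L$. Corollary~\ref{valuecor} below gives simpler expressions.

Our first theorem keeps both guarantees of \cite[Theorem~1]{FF} and adds a third.

\begin{theorem}\label{upperthm}
For every $m$ there is a program $q$ with $|q|\le m+k$ that is an $L$-candidate compression function for every $L\ge1$ and every length, such that for all $L$, $n$ and all $x$ of length $n$,
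\begin{enumerate}
\item $\ell_{q,L}(x)=C(x)$ if $C(x)\le m$,
\item $\ell_{q,L}(x)\le n+k$, and
\item $\ell_{q,L}(x)\le C(x)+F_L(n,m)+k\log n$ if $n>m$.
\end{enumerate}
\end{theorem}

The lower bound applies even to programs designed for one $n$ and one $L$.

\begin{theorem}\label{lowerthm}
Let $m<n$, and let $q$ be an $L$-candidate compression function for length $n$ with $|q|\le m$ and redundancy $\rho$. Put $c=\rho+\lceil k\log n\rceil$. Then
\begin{equation}\label{lowereq}
L\ \ge\ 1+\sum_{i\ge1:\ ic<n-m}\left(3+\left\lfloor\frac{(i-1)c}{m+c}\right\rfloor\right).
\end{equation}
Moreover, if $L\le4$ then $m+c>2n/3$.
\end{theorem}

Given $n$, $m$ and $L$, we say that the optimal redundancy is \emph{at most} $f$ if the program of Theorem~\ref{upperthm} has redundancy at most $f+O(\log n)$. We say that it is \emph{at least} $f$ if every $q$ as in Theorem~\ref{lowerthm} has redundancy at least $f-O(\log n)$. It \emph{equals} $f$ if both hold.

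\begin{corollary}\label{valuecor}
Let $m<n$ and $L\ge1$. In the sense just defined, the optimal redundancy
\begin{enumerate}
\item\label{twoitem} lies between $F_L(n,m)/2$ and $F_L(n,m)$;
\item\label{phiitem} lies between $\Phi/2$ and $12\Phi$, where $\Phi=(n-m)/(\sqrt L+Lm/n)$;
\item\label{thirditem} equals $(n-m)/\lceil L/3\rceil$ if $L\le3$ or $m\ge n/2$, and is always at least this;
\item\label{fouritem} equals $\max\{(n-m)/2,\ 2n/3-m\}$ if $L=4$; and
\item\label{asymitem} equals $\bigl(1\pm O(n^2/(m^2L))\bigr)\,I/L$ if $m\ge1$ and $L\ge 8n^2/m^2$, where
\[ I=2(n-m)+\sum_{1\le j\le n/m}(n-jm). \]
\end{enumerate}
\end{corollary}

The case $L=1$ of (\ref{thirditem}) is the trade-off of Fenner and Fortnow. Their lower bound on redundancy therefore survives three candidates. By (\ref{fouritem}) it fails for four, once $n-m$ exceeds a large multiple of $\log n$. Item (\ref{asymitem}) gives the leading constant as $L$ grows, for each fixed ratio $0<m/n<1$.

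Our last theorem concerns the original model. Call a string $x$ of length $n$ \emph{$m$-hard} if $|q(x)|\ge n$ for every compression function $q$ for length $n$ with $|q|\le m$. Strings with $C(x)\ge n$ are $m$-hard, so we may define $H(n,m)$ as the least complexity of an $m$-hard string of length $n$. The results of~\cite{FF} place $H(n,m)$ between $m-O(1)$ and $m+O(\log n)$, and guarantee optimal compression up to complexity $m$. We show that optimal compression is possible up to within a constant of the first complete failure, and we locate that point.

\begin{theorem}\label{sharpthm}
For all $m\le n$,
\begin{enumerate}
\item\label{sharpone} there is a compression function $q$ for length $n$ with $|q|\le m+k$ such that every $x$ of length $n$ has $|q(x)|\le n+k$, and $|q(x)|=C(x)$ if $C(x)<H(n,m)-k$; and
\item\label{sharptwo} $\bigl|H(n,m)-\min\{n,\ m+C(n|m)\}\bigr|\le k\log(C(n|m)+2)$.
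\end{enumerate}
\end{theorem}

For instance $H(2m,m)=m\pm O(1)$, while $H(n,m)=m+\log n\pm O(\log\log n)$ for most $n$ between $2m$ and $4m$. So the logarithmic terms in \cite[Theorem~3]{FF} can be replaced by constants at some lengths, but not at all lengths.

Section~\ref{proofsec} contains the proofs of Theorems~\ref{upperthm} and~\ref{lowerthm} and of the corollary. Theorem~\ref{sharpthm} is proved in Section~\ref{singlesec}.

\section{Preliminaries}
\label{prelimsec}

Strings are binary and logarithms are base $2$. We identify numbers and finite lists with strings. As in~\cite{FF}, we fix a universal machine $U$ and a pairing function, and abbreviate $U(\tuple{q,z})$ to $q(z)$. A \emph{program for $x$} is a string $p$ with $U(p)=x$, and $C(x)$ is the least length of one. The conditional complexity $C(x|y)$ is the least $|p|$ with $p(y)=x$.

We assume two standard properties of $U$, both also used in~\cite{FF}. For each partial computable $f$ there is a string $\pi$ with $U(\pi w)=f(w)$ whenever $f(w)$ is defined. And data can be hardwired: for each partial computable $f$ of two arguments and each $w$, some $q$ of length at most $|w|$ plus a constant depending on $f$ has $q(z)=f(w,z)$ whenever $f(w,z)$ is defined. In particular we can compute from $x$ a program ``Print $x$'' of length $|x|+O(1)$.

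Following~\cite{FF}, $q$ is a \emph{compression function for length $n$} if $q(x)$ is a program for $x$ whenever $|x|=n$.

\begin{definition}\rm
A program $q$ is an \emph{$L$-candidate compression function for length $n$} if, for every $x$ of length $n$, $q(\tuple{L,x})$ halts with a list of at most $L$ strings that includes a program for $x$. We let $\ell_{q,L}(x)$ be the least length of a program for $x$ in this list. The \emph{redundancy} is $\max_{|x|=n}\,(\ell_{q,L}(x)-C(x))$.
\end{definition}

For $L=1$ this is the earlier notion, up to $O(1)$ in the size of $q$.

When each $x$ comes with a set $N(x)$, such as its neighbors in a graph, we write $N(A)$ for the union of the sets $N(x)$ over $x\in A$.

\section{Proof of the Main Results}
\label{proofsec}

\subsection{The Upper Bound}

As in~\cite{MRS,BMVZ}, the candidates for $x$ are its neighbors in a bipartite graph. The decompressor enumerates the strings of complexity at most $s$ and matches each to a neighbor as it appears.

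The new step is in how we use the $m$ hardwired bits. They let the compressor skip ahead to a time when only about $2^{s-m}$ of these strings are still to appear, and so few strings can be matched in a graph of much smaller degree. We cannot afford to send these $m$ bits to the decompressor. Instead the decompressor restarts the matching, on unused codewords, at every time that might be the right one.

Fix a computable enumeration, without repetitions, of the programs on which $U$ halts. Given $m$, divide it into \emph{epochs} by cutting just after each program of length at most $m$. Let $\omega_m<2^{m+1}$ be the number of such programs. There are $\omega_m+1$ epochs, and the last is infinite. The first lemma is well known (see \cite[Section~4]{VS}).

\begin{lemma}\label{taillem}
There is an integer constant $k_0$ such that, for $m<s\le n$ and $n\ge2$, the last epoch has at most $2^{s-m}n^{k_0}$ programs of length at most $s$.
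\end{lemma}

{\bf Proof:} Suppose it has at least $2^j$ of them, where $j\ge0$. Number the halting programs of length at most $s$ in order of appearance. One in the last epoch has number $i2^j$ for some $i\le2^{s+1-j}$. From $i$, $j$, $s$ and $m$ we can run the enumeration up to that program, and then find the first string of complexity greater than $m$. Hence $m<s-j+O(\log n)$. \qed

Since every candidate counts, we need online matching with no increase in degree. We use the tight-set method of Feldman, Friedman and Pippenger~\cite{FFP}; see Ben-Sasson and Galesi~\cite{BG} for matching under expansion close to~$1$.

\begin{lemma}\label{matchlem}
Suppose that in a finite bipartite graph every set $A$ of at most $2nK$ left vertices has $|N(A)|\ge(1+1/n)|A|$. Then an algorithm, given the graph, $n$ and $K$, can match any $K$ distinct left vertices to distinct neighbors, answering each request before it sees the next.
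\end{lemma}

{\bf Proof:} Let $B$ be the set of right vertices used so far, and put $f(A)=|N(A)\setminus B|-|A|$. We maintain $f(A)\ge0$ for every set $A$ of at most $2nK$ unmatched left vertices. This holds at the start. Call such a set \emph{tight} if $f(A)=0$.

Suppose $x$ is requested, so that $|B|<K$. By expansion a tight set has $|A|\le n|B|<nK$. Since
\[ f(A\cup A')+f(A\cap A')\le f(A)+f(A'), \]
the union of two tight sets is tight. So the union $T$ of all tight sets not containing $x$ is tight. From $f(T\cup\{x\})\ge0$ we see that $x$ has a neighbor outside $B\cup N(T)$. Match $x$ to the first such neighbor. For the sets that remain, $f$ is unchanged if it was $0$, and drops by at most $1$ otherwise. \qed

\begin{lemma}\label{blocklem}
Let $n\ge2$, $m<s\le r\le n$ and $3\le d\le n+2$ be integers with
\[ (d-1)(r-s+m)\ge n-s+m. \]
From these numbers, $\omega_m$, and any $x$ of length $n$, we can compute at most $d$ strings of length at most $r+O(\log n)$ which include a program for $x$ if $C(x)\le s$.
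\end{lemma}

{\bf Proof:} Put $g=r-s+m\le n$, \ $K=2^{s-m}n^{k_0}$ and $M=2^{g+9}nK=2^{r+9}n^{k_0+1}$.

Give each $x\in\{0,1\}^n$ a sequence of $d$ independent uniform neighbors in $\{1,\ldots,M\}$. Let $1\le a\le2nK$ and $b=\lfloor(1+1/n)a\rfloor\le2a$. The probability that some $a$ left vertices have at most $b$ neighbors is at most
\[ \binom{2^n}{a}\binom{M}{b}\left(\frac bM\right)^{da}
\le\left[e^3\,\frac{2^n}{a}\left(\frac{2a}{M}\right)^{d-1-1/n}\right]^a. \]
Since $d\ge3$, the bracket increases with $a$. At $a=2nK\ge 2^{s-m}$ it is at most
\[ e^3\,2^{n-s+m}\,2^{-(g+7)(d-1-1/n)}\le e^3\,2^{g/n-7}<1/2. \]
The sum over $a$ is less than $1$, so some graph of left degree at most $d$ satisfies the hypothesis of Lemma~\ref{matchlem}. Let $G$ be the first one, found by exhaustive search.

The following process assigns strings to \emph{codewords} in $\{1,\ldots,2M\}$. It uses $n,m,s,r,d$, but not $\omega_m$.
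\begin{itemize}
\item At the start of each epoch, label the right vertices of $G$ with the $M$ least unassigned codewords, and restart the matching algorithm.
\item During the epoch, request the first $K$ distinct strings of length $n$ output by the epoch's programs of length at most $s$. Assign each to the label of its match.
\end{itemize}
At most $2^{m+1}K=2^{s+1}n^{k_0}\le M$ assignments are ever made, so $M$ unassigned codewords are always available. No codeword is assigned twice. For a codeword $w$, let $P_w$ be the program that runs the process and prints the string assigned to $w$, if there ever is one. We can compute $P_w$, and $|P_w|\le r+O(\log n)$.

Given $\omega_m$ and $x$, run the process to the start of the last epoch. If a program for $x$ of length at most $s$ has appeared, output it. Otherwise output $P_w$ for each current label $w$ of a neighbor of $x$. In this second case, if $C(x)\le s$ then a program for $x$ of length at most $s$ appears in the last epoch. By Lemma~\ref{taillem} the string $x$ is then requested, so one of these $P_w$ prints it. \qed

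{\bf Proof of Theorem~\ref{upperthm}}:

We hardwire $\omega_m$, written with exactly $m+1$ bits, which also determines $m$. Thus $|q|\le m+k$. On input $L$ and $x$, with $n=|x|$, the program does the following.
\begin{itemize}
\item Find all halting programs of length at most $m$. If any of them prints $x$, output a shortest one and stop.
\item If $n\le m$ or $n<2$, output ``Print $x$'' and stop.
\item Find $\mu$ and $c$ that attain $F_L(n,m)$. List ``Print $x$'' and, for each $i\ge1$ with $ic<n-\mu$, the strings given by Lemma~\ref{blocklem} for
\[ r_i=n-ic,\qquad s_i=r_i-\mu+m,\qquad d_i=2+\lceil ic/\mu\rceil. \]
\end{itemize}
The condition $ic<n-\mu$ says exactly that $s_i>m$. The lemma applies because
\[ (d_i-1)(r_i-s_i+m)=(d_i-1)\mu\ge\mu+ic=n-s_i+m. \]
The list has at most $\Lambda_n(\mu,c)\le L$ members. The first two claims of the theorem are immediate. For the third we may assume $C(x)>m$.

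{\bf Case 1: }$C(x)>s_1$.

Here $n-C(x)<c+\mu-m=F_L(n,m)$, so ``Print $x$'' is short enough.

{\bf Case 2: }$C(x)\le s_1$.

Choose $i\ge1$ with $s_i-c<C(x)\le s_i$. Then $s_i>m$, so the list has a program for $x$ of length at most $r_i+O(\log n)$. Finally $r_i-C(x)<c+\mu-m$. \qed

\subsection{The Lower Bound}

Like~\cite{BMVZ}, we count candidates separately in disjoint ranges of lengths. If many strings have few candidates in the range starting at $t$, we find about $2^{t-m}$ strings that have too few candidates among them to go around. Such sets are small enough that we can enumerate them for all programs of size at most $m$, and still keep the complexity of their members near $t$.

Let $\lambda=\lceil3\log n\rceil+9$, so $2^\lambda\ge512n^3$. The next lemma is a version of the results on small dense subhypergraphs of Golovnev, Gur and Shinkar~\cite{GGS}. We prove the form we need, in which $d$ may grow with $n$.

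\begin{lemma}\label{denselem}
Let $n,d\ge2$ and $0\le\kappa\le r$ be integers with
\begin{equation}\label{denseeq}
(d-1)(r-\kappa)\le n-\kappa-\lambda.
\end{equation}
Let $X\subseteq\{0,1\}^n$ with $|X|\ge2^n/(8n)$, and for each $x\in X$ let $N(x)$ be a set of at most $d$ strings of length at most $r$. Then some $A\subseteq X$ has
\[ |A|\le14n^22^\kappa\qquad\text{and}\qquad|N(A)|\le|A|-2^\kappa. \]
\end{lemma}

{\bf Proof:} Let $V$ be the set of strings of length at most $r$, so $|V|<2^{r+1}$. By~(\ref{denseeq}) we have $r\le n-\lambda$.

We first claim that a multigraph on $V$ with more than $3|V|$ edges, loops allowed, has a subgraph with at most $4n$ edges and with more edges than vertices. Repeatedly delete vertices of degree at most $3$, counting loops twice. A nonempty graph of minimum degree at least $4$ remains. In it let $B_j$ be the ball of radius $j$ around a fixed root. At least $2|B_j|$ edges meet $B_j$, and they all lie inside $B_{j+1}$. If each $B_j$ with $j\le r+1$ spanned at most $|B_j|$ edges, we would get $|B_{r+1}|\ge2^{r+1}>|V|$. So one of these balls spans two edges outside its breadth-first tree. Take those two edges and the tree paths from their endpoints to the root. This subgraph has at most $4(r+1)+2\le4n$ edges, and one more edge than it has vertices. The claim follows.

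For each $x\in X$ choose an edge $e_x$ on $V$ and a set $N'(x)\subseteq V$ of size at most $d-2$, so that each member of $N(x)$ is in $N'(x)$ or is an endpoint of $e_x$. Form $S\subseteq V$ by including each string independently with probability $2^{\kappa-r}$. Say that $x$ \emph{survives} if $N'(x)\subseteq S$. By~(\ref{denseeq}) the expected number of survivors is at least
\[ |X|\,2^{-(d-2)(r-\kappa)}\ge|X|\,2^{r+\lambda-n}\ge64n^22^r. \]
The expectation of $2^{|S|}$ is at most $\exp(2^{\kappa+1})\le2^{4\cdot2^\kappa}$. So $|S|>(n+4)2^\kappa$ has probability at most $2^{-n}$, and this event contributes at most $1$ to the expected number of survivors. We can therefore fix an $S$ with $|S|\le(n+4)2^\kappa$ and at least $64n^22^r-1$ survivors.

Let $D=(n+5)2^\kappa$, and note that $4nD\le14n^22^\kappa$. The multigraph with one edge $e_x$ for each survivor $x$ has more than $3|V|+4nD$ edges. Apply the claim $D$ times, removing the edges found each time. Let $A$ be the set of survivors whose edges were removed. Then $|A|\le4nD$, and these edges touch at most $|A|-D$ vertices. Hence $|N(A)|\le|A|-D+|S|\le|A|-2^\kappa$. \qed

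We now diagonalize against short programs as they turn out to be total, as in the game arguments of~\cite{MSV,Ver}. A difficulty is that a program can escape the set $A$ by using candidates shorter than $t$. We then attack it again, and charge the new attack to the short programs that were used up.

\begin{lemma}\label{windowlem}
Let $q$, $\rho$ and $c$ be as in Theorem~\ref{lowerthm}, with $c<n-m$ and $L\le n^2$. Let $t,r,d$ be integers with $m\le t\le n-c$ and $2\le d\le n+2$, such that $\kappa=t-m$ satisfies $\kappa\le r$ and~(\ref{denseeq}). Call $x\in\{0,1\}^n$ \emph{sparse} if its list has at most $d$ members with length in the window $[t,\,t+c-\lambda]$, and each of these has length at most $r$. Then fewer than $2^n/(4n)$ strings are sparse.
\end{lemma}

{\bf Proof:} Since $k$ is large, $c\ge\lambda$ and so $t\le n-\lambda$. Call a program $q'$ a \emph{target} if $|q'|\le m$, if $q'(\tuple{L,x})$ halts with a list for every $x$ of length $n$, and if at least $2^n/(4n)$ strings are sparse for these lists. We can enumerate the targets, since we do not ask that their lists be correct.

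To \emph{attack} a target, let $X$ be the set of its sparse strings that are not yet marked, and let $N(x)$ be the set of its candidates for $x$ with length in the window. Find the first set $A$ as in Lemma~\ref{denselem}, and mark the members of $A$. The sets from different attacks are disjoint.

Start with nothing marked, and enumerate in parallel the targets and the strings of complexity less than $t$.
\begin{itemize}
\item Attack each target when it appears.
\item Attack it again whenever $2^\kappa$ members of the set from its latest attack are known to have complexity less than $t$.
\end{itemize}
There are fewer than $2^{m+1}$ first attacks. By disjointness there are fewer than $2^t/2^\kappa=2^m$ repeated attacks, over all targets together. So at every stage the number of marked strings is at most
\[ 3\cdot2^m\cdot14n^22^\kappa=42n^22^t\le2^n/(8n), \]
and Lemma~\ref{denselem} applies at every attack. The process depends only on $n,m,L,t,r,d,c$, each of which takes $O(\log n)$ bits. Hence every marked $x$ has $C(x)\le t+k_1\log n$, for a constant $k_1$ independent of $k$.

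Suppose $q$ is a target, and let $A$ be the set from the last attack on it. Fewer than $2^\kappa$ members of $A$ have complexity less than $t$. At most $|N(A)|\le|A|-2^\kappa$ members are printed by programs in $N(A)$. So some $x\in A$ is of neither kind, and $\ell_{q,L}(x)>t+c-\lambda$. This gives $\rho>c-\lambda-k_1\log n$, contradicting the definition of $c$ when $k$ is large. \qed

{\bf Proof of Theorem~\ref{lowerthm}}:

Both claims are trivial if $c\ge n-m$. The right side of~(\ref{lowereq}) is at most $1+(n-1)(n+1)=n^2$, and $4\le n^2$. So we may assume $c<n-m$ and $L\le n^2$.

For each $i\ge1$ with $ic<n-m$, apply Lemma~\ref{windowlem} with
\[ t=n-ic,\qquad r=t+c-\lambda,\qquad d=d_i=2+\left\lfloor\frac{(i-1)c}{m+c}\right\rfloor. \]
Condition~(\ref{denseeq}) holds because
\[ (d_i-1)(r-\kappa)\le(d_i-1)(m+c)-\lambda\le m+ic-\lambda=n-\kappa-\lambda. \]
Fewer than $2^n/4$ strings are sparse for at least one $i$, and more than $2^n/2$ strings of length $n$ have $C(x)\ge n-1$. So some $x$ with $C(x)\ge n-1$ has at least $d_i+1$ candidates in the $i$th window for every $i$. It also has a candidate of length at least $n-1$. The windows are disjoint and lie below $n-1$, which proves~(\ref{lowereq}).

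Now suppose that $L\le4$ and $m+c\le2n/3$. Apply Lemma~\ref{windowlem} twice:
\begin{itemize}
\item With $t=m$, $r=m+c-\lambda$ and $d=2$. Here $\kappa=0$, and~(\ref{denseeq}) says that $m+c\le n$.
\item With $t=n-c$, $r=\max\{\kappa,\,m+c-\lambda\}$ and $d=3$, where $\kappa=n-c-m$. If $r=\kappa$ then~(\ref{denseeq}) follows from $c\ge\lambda$. Otherwise it says that $3(m+c)\le2n+\lambda$.
\end{itemize}
Some $x$ with $C(x)\ge n-1$ is sparse in neither sense. By the first application, its list consists of three strings of length at most $m+c-\lambda$ and one of length at least $n-1$. The long one is outside the second window. So $x$ is sparse in the second sense, a contradiction. \qed

\subsection{Evaluating the Bounds}

{\bf Proof of Corollary~\ref{valuecor}}:

Write $\Delta=n-m$, $F=F_L(n,m)$ and $\Lambda=\Lambda_n$. Let $c$ be as in Theorem~\ref{lowerthm} and put $b=\lceil\Delta/c\rceil$, so that the sum in~(\ref{lowereq}) runs over $1\le i\le b-1$. It is enough to bound $c$ from below and $F$ from above.

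\medskip
(\ref{twoitem}) The $i$th term of the sum in $\Lambda(m+c,c)$ is at most the $(i+1)$st term of the sum in~(\ref{lowereq}). Thus
\begin{equation}\label{compareeq}
\Lambda(m+c,c)\le L,
\end{equation}
and $F\le2c$.

\medskip
(\ref{phiitem}) Put $z=n/\sqrt L$. Then $\Phi(m+z)=n\Delta/L$ and $\Phi\le z\le n$. With $\theta=c/(m+c)$, the $i$th term in~(\ref{lowereq}) is at least $1+i\theta$. So
\[ L\ge b\left(1+\frac{\theta(b-1)}2\right)\ge\frac\Delta c\cdot\frac{n+m+c}{2(m+c)}. \]
Hence $c(m+c)\ge\Phi(m+z)/2$, which forces $c\ge\Phi/2$.

For the upper bound, note that $\Phi=z^2(1-m/n)/(m+z)\ge z(z-m)/(m+z)$. Therefore $m+\Phi\ge(m^2+z^2)/(m+z)\ge(m+z)/2$. Let $c'=\lceil6\Phi\rceil$ and $\mu=m+c'$, so that $c'\mu\ge3n\Delta/L$. If $c'\ge\Delta$ then $\Lambda(\mu,c')=1$. Otherwise $\Lambda(\mu,c')$ has at most $\Delta/c'$ terms, counting the initial $1$, and each is at most $2+n/\mu\le3n/\mu$. In both cases $\Lambda(\mu,c')\le L$, and so $F\le2c'\le12\Phi+2$.

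\medskip
(\ref{thirditem}) By~(\ref{lowereq}), $L\ge3b-2$. So $b\le\lceil L/3\rceil$ and $c\ge\Delta/\lceil L/3\rceil$. Since $\Lambda(m+1,\Delta)=1$ we always have $F\le\Delta+1$, which settles $L\le3$. If $m\ge n/2$, let $c'=\lceil\Delta/\lceil L/3\rceil\rceil$. The sum in $\Lambda(m,c')$ has at most $\lceil L/3\rceil-1$ terms, each equal to $3$. So $F\le c'$.

\medskip
(\ref{fouritem}) The lower bound follows from (\ref{thirditem}) and the last claim of Theorem~\ref{lowerthm}. For the upper bound let $\mu=\max\{m,\lceil n/3\rceil\}$ and $c'=\lceil(n-\mu)/2\rceil\le\mu$. Then $\Lambda(\mu,c')\le4$, so $F\le(n+\mu)/2-m+1$.

\medskip
(\ref{asymitem}) Let $\beta=n/m$, write $y^+=\max\{y,0\}$, and put
\[ I(\mu)=2(n-\mu)^++\sum_{j\ge1}(n-j\mu)^+, \]
so that $I=I(m)$. The number $\lceil ih/\mu\rceil$ counts the $j\ge1$ with $(j-1)\mu<ih$. Counting the multiples of $h$ in each open interval $((j-1)\mu,\,n-\mu)$ gives
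\[ |\Lambda(\mu,h)-I(\mu)/h|\le3+n/\mu\le4\beta\qquad\text{for all }\mu\ge m,\ h\ge1. \]
Taking $\mu=m$ shows that $F\le\lceil I/(L-4\beta)\rceil$. Also $I(m+c)\ge I-c\,(2+\sum_{j\le\beta}j)=I-O(c\beta^2)$. So~(\ref{compareeq}) gives $c\ge I/(L+O(\beta^2))$. As $L\ge8\beta^2$, both bounds are $(1\pm O(\beta^2/L))\,I/L+O(1)$. \qed

\section{A Single Candidate}
\label{singlesec}

Fenner and Fortnow use the busy beaver function as a time bound. Passing between total programs and busy beaver times usually costs a logarithmic term (see also~\cite{VS}). We keep their time-bounded search, and avoid this cost by taking the time bound from the slowest competing compression function. The counting in the second part is the kind used to prove symmetry of information~\cite{LV}.

\medskip

{\bf Proof of Theorem~\ref{sharpthm}}:

Consider the compression functions for length $n$ of size at most $m$, together with the one that always outputs ``Print $x$.'' For each such $q'$, take the largest running time of $U$ on $q'(y)$ over all $y$ of length $n$. Let $q_0$ maximize this quantity, and let $T$ be the maximum. Then $|q_0|\le m+O(1)$, and we can compute $T$ from $q_0$ and $n$.

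For $T'\ge T$, let $z(T')$ be the first string of length $n$ that no program shorter than $n$ prints within $T'$ steps. It exists by counting, and it is $m$-hard by the choice of $T$.

\medskip
(\ref{sharpone}) Hardwire $q_0$ into $q$. On input $x$, the program $q$ computes $T$ and outputs a shortest program that prints $x$ within $T$ steps. Since ``Print $x$'' runs within $T$ steps, $|q(x)|\le n+k$.

Suppose $|q(x)|>C(x)$. Then a shortest program $p$ for $x$ runs for $T'>T$ steps. From $p$ alone we can compute $n$, $T'$ and $z(T')$. So $H(n,m)\le C(x)+k$, as required.

\medskip
(\ref{sharptwo}) Let $\delta=C(n|m)$ and $h=H(n,m)$. Clearly $h\le n+O(1)$. We can describe $z(T)$ by a self-delimiting copy of a shortest program for $n$ given $m$, followed by $q_0$ padded to length exactly $m$ plus a fixed constant. The length of the second part reveals $m$. Thus $h\le m+\delta+O(\log(\delta+2))$.

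For the lower bound we may assume $h<n$. Let $x$ be an $m$-hard string of length $n$ with $C(x)=h$. Let $\nu\ge1$ be the number of programs of length $h$ whose output has length $n$. Put $a=\lfloor\log\nu\rfloor$, \ $b=h-a\ge0$ and $j=h-m$.

A self-delimiting code for $b$, followed by $\nu$ in binary, determines $h$ and $\nu$. With this hardwired, a program given any $y$ of length $n$ can find all $\nu$ programs, output one that prints $y$ if there is one, and output ``Print $y$'' if not. This is a compression function for length $n$ of size at most $a+O(\log(b+2))$, and it shortens $x$. Its size must exceed $m$, so $j\ge b-O(\log(b+2))$. It follows that
\[ j\ge-O(1)\qquad\text{and}\qquad b\le j+O(\log(|j|+2)). \]

On the other hand, at most $2^b$ numbers are the output length of $2^a$ or more programs of length $h$. We can enumerate these numbers from $h$ and $a$, and $n$ is among them. Given $m$, we describe $n$ by a self-delimiting code for $j$, followed by the index of $n$ in this enumeration written with exactly $b$ bits. Hence
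\[ \delta\le b+O(\log(|j|+2))\le j+O(\log(|j|+2)). \]
Either $j\ge\delta$, or $|j|\le\delta+O(1)$ and then $j\ge\delta-O(\log(\delta+2))$. \qed

If $q_0$ works at every length, then so does $q$. So part (\ref{sharpone}) also holds when both $q$ and the functions in the definition of $m$-hard are required to work at every length.

\section{Future Directions}

Can the factor of two in Corollary~\ref{valuecor}(\ref{twoitem}) be removed? The first value of $L$ that we have not settled is $5$. For constant $m$, the optimal redundancy there lies between $n/2$ and $3n/5$.

Our candidates spend $O(\log n)$ bits on parameters, while the lists of~\cite{BMVZ} have constant redundancy. Can a program of size $m$ reach constant redundancy with $O(n^2/m)$ candidates?

Finally, our compressor waits for every halting program of length at most $m$. We do not know the trade-off between size and number of candidates when the list must be produced in polynomial time.

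\end{document}
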